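# Social Machine Learning Matches Any Centralized Classifier: A Neyman–Pearson Lemma without Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**—In social machine learning (SML), each agent learns a score for a single observation, and the network adds the scores over space and time. When the likelihoods are known, the Neyman–Pearson lemma shows that such a sum is optimal. When they are unknown, the best classifier can be a complicated function of the whole stream. We show that, for binary problems with conditionally independent agents, the sum remains optimal up to an arbitrarily small loss. Take any classifier that acts on $i$ observations per agent. From a number of additional labeled samples proportional to $i$, one can learn scores whose sum has nearly the same error probability, or a smaller one. The guarantee extends to exponentially small probabilities. It makes no assumption on the likelihoods, and its constants do not depend on any dimension or complexity measure. Consequently, when the training sets are much longer than the stream, SML attains every error exponent that a centralized system can attain, over every model class, with a vanishing fraction of extra training data. If the local models are a priori independent, agents that train separately match the centralized Bayes classifier.

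## I. Introduction

Social learning enables a network of agents to classify a stream of observations by exchanging beliefs with neighbors [2], [3]. With known likelihoods and independent agents, it succeeds for a classical reason. The optimal statistic is a sum with one term per observation, and a sum can be computed by diffusion. The network can therefore reach the centralized error exponent, and decentralization costs only a constant factor [4].

Bordignon, Vlaski, Matta and Sayed [1] removed the need for known likelihoods. In their SML strategy, trained classifiers take the place of the log-likelihood ratios. They proved that the network learns consistently, with high probability, if the Rademacher complexity of the classifiers is small enough. Later works obtained finite-sample guarantees under similar conditions [5], [6].

These results show that SML works, but they do not compare it with the best possible use of the data. Once the likelihoods are unknown, the reason for using a sum disappears. For example, under a prior on the models the observations become dependent over time, and the Bayes classifier keeps revising its models during prediction, as in [7]. Gutman's test [8] is also nonlinear in the empirical distribution of the stream. The basic question is therefore how much is lost by training once and then adding scores.

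For one agent, this question belongs to likelihood-free hypothesis testing [9]. Gerber, Han and Polyanskiy [10] showed that classifier-based tests have the minimax sample complexity, up to constant or logarithmic factors, for discrete distributions, smooth densities and Gaussian sequences. Their constructions are specific to those classes. Moreover, a guarantee up to constant factors does not preserve an error exponent.

The main contributions of this work are two comparison theorems that hold for all likelihoods. Theorem 1 matches the error probability of an arbitrary reference system, and Theorem 2 matches its error exponent. Both use $O(i)$ labeled samples. We deduce the optimality of SML over arbitrary model classes, the optimality of separate training under independent priors, and a bound on the probability of consistent learning that involves no complexity measure.

Our method is to learn *surrogate* likelihoods that have a known ratio and that the reference system cannot tell from the true ones. Building such surrogates by boosting is an idea from complexity theory and multicalibration [11]–[13]. Transferring optimal decisions from a surrogate to the truth appears in [14]. The closest work is that of Marcussen, Putterman and Vadhan [15], who use surrogates to study efficient distinguishers of product distributions. The standard hybrid argument in this area needs accuracy $\delta/i$ on one observation to obtain accuracy $\delta$ on $i$ observations. Checking that accuracy by direct sampling takes on the order of $(i/\delta)^2$ examples, which is exponential in $i$ when $\delta$ is exponentially small. Our task is to reach linear cost in both regimes. We also borrow the tilting argument of [16], the entropy argument of [17], and a discrete form of the forward–backward martingale device of [18].

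*Notation:* Logarithms are natural. We write $\mathbb E_U f$ for the mean of $f$ under a law $U$. Given one law $U_k$ per agent, $U^m$ is the law of $m$ independent draws from each $U_k$.

## II. Background

### A. Inference Problem

A network of $K$ agents must identify a class in $\{+1,-1\}$, with positive prior probabilities $p_+$ and $p_-$. At time $t$, agent $k$ observes a feature $h_{k,t}$ in a measurable space $\mathcal H_k$. Its law is $P_k$ under class $+1$ and $Q_k$ under class $-1$. These laws are arbitrary and unknown. Given the class, features are independent over time and across agents. Independence across agents is not required in [1], but Sec. V shows that our results need it.

The first $i$ observations of all agents form a *block*. A rule $d$ acting on a block has error probability
$$
\mathsf P_e(d)=p_+P^i(d=-1)+p_-Q^i(d=+1).
$$

### B. Bayes Classifier

Given *scores* $c_k:\mathcal H_k\to\mathbb R$, define
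$$
S=\sum_{k=1}^K\sum_{t=1}^i c_k(h_{k,t}),\qquad \tau=\log\frac{p_-}{p_+}. \tag{1}
$$
We denote by $\mathsf P_e^{\sf SML}$ the error probability of the rule that chooses $+1$ when $S>\tau$. For $c_k=\log(dP_k/dQ_k)$, this rule is the Bayes classifier.

### C. Social Learning

Let $A=[a_{\ell k}]$ be a primitive left-stochastic combination matrix, with Perron vector $\pi$. Starting from $\lambda_{k,0}=-\tau$, the agents update their log-belief ratios by
$$
\lambda_{k,t}=\sum_{\ell=1}^K a_{\ell k}\Big(\lambda_{\ell,t-1}+\frac{c_\ell(h_{\ell,t})}{\pi_\ell}\Big). \tag{2}
$$
This is the recursion used in [1], with rescaled scores. If $|c_k|\le B$, unrolling it gives
$$
|\lambda_{k,i}-(S-\tau)|\le B\omega,\qquad
\omega\triangleq\max_k\sum_{t\ge1}\sum_{\ell}\Big|\frac{[A^t]_{\ell k}}{\pi_\ell}-1\Big|<\infty. \tag{3}
$$

## III. Social Machine Learning

### A. Reference System

We partition the agents into *groups*, indexed by $j$. Group $j$ applies a known measurable map $T_j$, with at most $M$ values, to its part of the block. A fusion center that knows the true likelihoods combines the reports $T=(T_j)_j$ optimally. Its error probability is
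$$
\mathsf P_e^{\sf ref}=\min_d\ \mathsf P_e\big(d(T)\big).
$$
With one group and $M=2$, the report can be the decision of any centralized classifier. With one agent per group, the reports are arbitrary summaries of the local streams. The maps $T_j$ may have been built from earlier training data, on which we then condition.

### B. Training Phase

Each group trains on its own, using only its map $T_j$ and labeled samples of its members. Define
$$
R_k=\frac{P_k+Q_k}{2},\qquad g_k^*=\frac{dP_k}{dR_k}-1\in[-1,1].
$$
If $(h,y)$ is a labeled sample with a uniform label, then $h\sim R_k$ and $\mathbb E[y|h]=g_k^*(h)$. For functions on $\mathcal H_k$, inner products and norms are those of $L^2(R_k)$.

The procedure has parameters $\delta\in(0,e^{-1}]$, $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$, and a finite grid $\mathcal G\subset(0,1)$ containing $1/2$. We set
$$
L=\log\frac1\delta,\qquad \sigma=\frac{\varepsilon L}{i},\qquad G=\frac{256}{\varepsilon},\qquad \xi=\eta^3,
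$$
and always have $\sigma\le1$. The group starts from $g_k=0$ and repeats the following round. Every estimate is an empirical mean over fresh samples.

1. Estimate $m_k=\mathbb E_{R_k}g_k$ and $\chi_k=\langle g_k,g_k^*\rangle$ by $\widehat m_k$ and $\widehat\chi_k$. If some $\widehat\chi_k\ge G\sigma$, *stop early*. One such agent takes $c_k=(g_k-\widehat m_k)/8$, and the other members take $c_k=0$.

2. Otherwise, debias and shrink:
$$
\widehat g_k=(1-\eta)\frac{g_k-\widehat m_k}{1+|\widehat m_k|},\qquad c_k=\log\frac{1+\widehat g_k}{1-\widehat g_k}. \tag{4}
$$

3. For each member $k$, form a finite list of *probes*, which are functions $f$ on $\mathcal H_k$ with $|f|\le\eta^{-2}$.

4. For $v=\eta^2f$ with $f$ a probe, and also for the constant $v=\sqrt\sigma$, estimate $\|v\|^2$ and $\langle v,g_k^*-g_k\rangle=\mathbb E[v(h)(y-g_k(h))]$. Suppose that for some $k$ and $v$ the first estimate is at most $2\sigma$ and the second has modulus at least $2\xi\sigma$. Then add $\pm\xi v/3$ to that $g_k$, with the sign of the second estimate, clip to $[-1,1]$, and begin a new round. If there is no such pair, *stop regularly* with the scores (4).

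The probes always include $e^{-sc_k}-1$ and $e^{(1-s)c_k}-1$ for $s\in\mathcal G$. The other probes are specified in Appendices B and C. They come from the next result, which extracts functions of single observations from a reliable rule.

**Proposition 1 (Feature Extraction).** *Let $d$ be a binary rule on $m$ observations from each of at most $K$ agents, and let $\rho\in(0,1]$. There is a randomized algorithm that uses $17m$ samples from each of the unknown laws $U_k,V_k$ and returns functions $u_k:\mathcal H_k\to[-1,1]$ with the following property. If*
$$
U^m(d=-1)\le e^{-\rho m},\qquad V^m(d=+1)\le e^{-\rho m},
$$
*then*
$$
\sum_k\big(\mathbb E_{U_k}u_k^2+\mathbb E_{V_k}u_k^2\big)\le\rho,\qquad
\sum_k\big(\mathbb E_{U_k}u_k-\mathbb E_{V_k}u_k\big)\ge\frac{\rho}{800}, \tag{5}
$$
*except with probability at most $CK^2e^{-\rho m/(CK^2)}$, where $C$ is an absolute constant.*

*Proof:* See Appendix E. ∎

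### C. Prediction Phase

The scores are frozen, the maps $T_j$ and the training data are discarded, and the agents run (2). The *real-time* decision of agent $k$ is $+1$ when $\lambda_{k,i}>0$.

Every agent can also recover $S-\tau$ exactly after $K-1$ further combination steps without new data [19]. Indeed, $S-\tau=\sum_k\pi_k\lambda_{k,i}$. If $(z-1)q(z)$ is the characteristic polynomial of $A$, then $q(A^\top)/q(1)=\mathbb 1\pi^\top$. Thus all agents can attain $\mathsf P_e^{\sf SML}$.

## IV. Optimality of Social Machine Learning

### A. Error Probability and Error Exponent

In both theorems, the feature spaces, the partition and the maps $T_j$ are arbitrary. Training uses neither the likelihoods nor the prior.

**Theorem 1 (SML Error Probability).** *For every $\delta\in(0,e^{-1}]$ there is $B\le(KM/\delta)^{C}$, with $C$ absolute, such that the following holds for all $i\ge1$. Using $Bi$ labeled samples per class and agent, the groups can separately learn scores with $|c_k|\le B$. For all likelihoods, with probability at least $1-\delta$, these scores satisfy*
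$$
\boxed{\mathsf P_e^{\sf SML}\le \mathsf P_e^{\sf ref}+\delta}\tag{6}
$$
*simultaneously for all priors.*

*Proof:* See Appendix B. ∎

**Theorem 2 (SML Error Exponent).** *For every $\varepsilon\in(0,1]$ there is $B=B(\varepsilon,K,M)$ such that the following holds for all $i\ge1$ and all $\delta\in[e^{-i/\varepsilon},e^{-1}]$. Using $Bi$ labeled samples per class and agent, the groups can separately learn scores with $|c_k|\le B$. For all likelihoods, with probability at least $1-\delta$, these scores satisfy*
$$
\boxed{\mathsf P_e^{\sf SML}\le \delta^{-\varepsilon}\,\mathsf P_e^{\sf ref}+\delta}\tag{7}
$$
*simultaneously for all priors. On the same event, the real-time decision of every agent has error probability at most $2e^{B\omega}$ times the right-hand side of (7).*

*Proof:* See Appendix C. ∎

We comment on the quantities in these bounds.

*a) Stream length:* SML and the reference system use the same $i$ observations per agent.

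*b) Term $B$:* In Theorem 2, $B$ does not depend on $\delta$. A linear number of labeled samples thus controls errors that are far too rare to be observed during training.

*c) Role of the prior:* One set of scores serves all priors, as the true log-likelihood ratios do. In this sense the theorems are a Neyman–Pearson lemma for unknown likelihoods.

*d) Role of the network:* The graph enters only through the factor $2e^{B\omega}$, which does not affect the exponent.

### B. Sample Complexity

A *model class* is any set of collections $(P_k,Q_k)_{k\le K}$. In the corollaries, error probabilities are averaged over the training data. They are proved in Appendix D.

**Corollary 1 (Optimality over Every Model Class).** *Let $\delta\in[e^{-i/\varepsilon},e^{-1}]$. Suppose that some centralized classifier, using $N$ labeled samples per class and agent, has error probability at most $\delta$ throughout a model class. Then SML, trained jointly on $N+B(\varepsilon,K,2)\,i$ samples per class and agent, has error probability at most $3\delta^{1-\varepsilon}$ throughout that class. Its real-time error probability is at most $5e^{B\omega}\delta^{1-\varepsilon}$.*

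*In particular, fix the network and let $i\to\infty$ with $N/i\to\infty$. The feature spaces and the class may change with $i$. Then every finite worst-case error exponent attained by centralized classifiers with $N$ samples is attained in real time, at every agent, by SML with $(1+o(1))N$ samples.*

A general model class may couple the agents, so that one agent's training data describe another agent's likelihoods. Without such coupling, the agents can train separately, as they do in [1].

**Corollary 2 (Optimality of Separate Training).** *Let the pairs $(P_k,Q_k)$ be drawn from arbitrary known priors, independently of each other and of the class. Let $\mathsf P_e^{\sf Bayes}$ be the error probability of the centralized Bayes classifier that sees the block and all local training sets, of arbitrary sizes. For $\delta\in[e^{-i/\varepsilon},e^{-1}]$, separate training with $B(\varepsilon,K)\,i$ additional samples per class and agent gives error probability at most*
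$$
\delta^{-2\varepsilon}\,\mathsf P_e^{\sf Bayes}+(K+2)\,\delta^{1-\varepsilon}.
$$

### C. Learning Consistency

Following [1], let $P_c$ be the probability that training yields
$$
\sum_k\mathbb E_{P_k}c_k>0>\sum_k\mathbb E_{Q_k}c_k .
$$
On this event, every agent learns the true class almost surely as the stream grows indefinitely.

**Corollary 3 (SML Consistency).** *In the setting of Corollary 1, let the classes be equally likely and $\varepsilon<1/3$. If $\delta$ is below a threshold depending only on $\varepsilon$ and $K$, then $P_c\ge1-2\delta^{1-3\varepsilon}$ throughout the model class.*

The complexity condition of [1] is thus replaced by the mere existence of an accurate classifier for some finite stream.

## V. Illustrative Examples

### A. Linear Training Cost Is Necessary

Take one agent and equal priors. Let $Q$ be Bernoulli$(1/2)$, and let $P$ be either Bernoulli$(1/4)$ or Bernoulli$(3/4)$. Without any training, one can choose $+1$ when the frequency of ones differs from $1/2$ by at least $1/8$. This rule has error probability at most $2e^{-i/32}$.

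Every rule of the form (1) is monotone in the number of ones. A nondecreasing rule has error at least $1/2$ for the first choice of $P$, and a nonincreasing rule does for the second. With $N$ samples per class, the two laws of the training set share mass at least $2^{-N}$. The worst-case error of SML is therefore at least $2^{-N-2}$. Hence $Bi$ cannot be replaced by $o(i)$ in Theorem 2.

### B. Independence Cannot Be Dropped

Let two agents observe uniform bits that agree under class $+1$ and disagree under class $-1$. With $i=1$, a centralized rule makes no error. For any scores, $S$ has the same mean under both classes, so at least one of the four outcomes is misclassified. With equal priors the error is at least $1/4$, whatever the amount of training.

## VI. Concluding Remarks

Training once and then adding scores loses arbitrarily little, in error probability and in error exponent, once the training budget is increased by a large enough multiple of the stream length. This holds for every model class.

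The results are information-theoretic. Our procedure is not computationally efficient, its constants are very large, and its scores are tuned to $i$ and $\delta$. We do not claim that the empirical risk minimization of [1] attains the same guarantees. Efficient training, the best dependence of $B$ on $\varepsilon$ and $K$, and the extension to more than two classes remain open.

## Appendix A: Properties of the Training Phase

We first record a concentration bound. Let $X_1,X_2,\dots$ be independent, and let $f_t$ be functions with $|f_t|\le1$ that are determined by $X_1,\dots,X_{t-1}$. For $\theta\in(0,1]$, $z>0$ and either sign,
$$
\pm\sum_t\big(f_t(X_t)-\mathbb E f_t\big)\le\theta\sum_t\mathbb E f_t^2+\frac z\theta \tag{8}
$$
with probability at least $1-e^{-z}$. Here $\mathbb E$ integrates only the argument of $f_t$. This follows from $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality for the resulting supermartingale. In particular, an empirical mean over $n$ samples satisfies
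$$
|\widehat{\mathbb E}f-\mathbb Ef|\le\theta(\mathbb Ef^2+\sigma) \tag{9}
$$
except with probability $2e^{-\theta^2\sigma n}$.

In this appendix, assume that all estimates in Steps 1 and 4 satisfy (9) with $\theta=\xi/(8G)$. For the correlation in Step 4, apply (9) to $v(y-g_k)/2$.

Let $\Delta$ be the distance from $\mathcal G$ to $\{0,1\}$. We always take $\eta$ so small that
$$
\nu\triangleq40\,G\,\eta^{\Delta}\log(2/\eta)\le\frac1{2K}. \tag{10}
$$
Define $\mu_k=\mathbb E_{R_k}\widehat g_k$ and
$$
Z_k^+(s)=\mathbb E_{P_k}e^{-sc_k},\qquad Z_k^-(s)=\mathbb E_{Q_k}e^{(1-s)c_k},
$$
$$
w_{k,s}=(1+\widehat g_k)^{1-s}(1-\widehat g_k)^s,\qquad \zeta_k(s)=\mathbb E_{R_k}w_{k,s}.
$$

**Lemma 1 (Outcome of Training).** *Each group stops within $14KG/\xi^2$ rounds. After an early stop, the selected agent has $Z_k^\pm(1/2)^i\le e^{-4L}$. After a regular stop, every member satisfies*
$$
|\mu_k|\le\eta\sigma,\qquad\|\widehat g_k\|^2\le9G\sigma, \tag{11}
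$$
$$
|Z_k^\pm(s)-\zeta_k(s)|\le\nu\sigma\quad(s\in\mathcal G), \tag{12}
$$
*and every probe $f$ of the last round with $\|f\|\le\eta^{-2}\sqrt\sigma$ satisfies*
$$
|\langle f,g_k^*-\widehat g_k\rangle|\le3\eta\sigma+3\eta\sqrt{G\sigma}\,\|f\|. \tag{13}
$$

*Proof:* We drop the index $k$.

*Termination.* If $v$ triggers an update, (9) gives $\|v\|^2\le3\sigma$ and $|\langle v,g^*-g\rangle|\ge\xi\sigma$, and the estimated sign is correct. Clipping cannot increase the distance to $g^*$. Each update therefore lowers $\|g-g^*\|^2$ by at least $\xi^2\sigma/3$. After $t$ updates of this agent,
$$
2\chi-\|g\|^2\ge t\xi^2\sigma/3 . \tag{14}
$$
In particular $\|g\|^2\le2\chi$, so the errors in Step 1 are at most $\theta(2\chi+\sigma)$. If Step 1 does not stop the procedure, it follows that
$$
\chi\le2G\sigma,\qquad\|g\|^2\le4G\sigma,\qquad|\widehat m-m|\le\xi\sigma .
$$
Then (14) gives $t\le12G/\xi^2$, which bounds the number of rounds.

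*Early stop.* Here $\chi\ge G\sigma/2$ and $|\widehat m-m|\le\chi/4$. Also $\mathbb E_Pg=m+\chi$ and $\mathbb E_Pg^2\le4\chi$. Thus
$$
\log\mathbb E_Pe^{-(g-\widehat m)/16}\le-\frac{3\chi}{64}+\frac{4\chi}{256}=-\frac{\chi}{32}\le-\frac{4L}{i}.
$$
The bound under $Q$ is symmetric.

*Regular stop.* By (9), every tested $v$ with $\|v\|^2\le\sigma$ has $|\langle v,g^*-g\rangle|\le3\xi\sigma$. Since $\mathbb E_Rg^*=0$, the constant $v=\sqrt\sigma$ gives $|m|\le3\xi\sqrt\sigma$, and so $|\widehat m|\le4\xi\sqrt\sigma$. From (4),
$$
|\mu|\le|m-\widehat m|,\qquad|\widehat g|\le|g|+|\widehat m|,\qquad|\widehat g-g|\le\eta|g|+2|\widehat m|.
$$
These bounds give (11) and $\|\widehat g-g\|\le3\eta\sqrt{G\sigma}$. Taking $v=\eta^2f$ and using the Cauchy–Schwarz inequality gives (13).

Finally,
$$
Z^+(s)-\zeta(s)=\langle e^{-sc}-1,g^*-\widehat g\rangle-\mu,
$$
$$
Z^-(s)-\zeta(s)=-\langle e^{(1-s)c}-1,g^*-\widehat g\rangle+\mu .
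$$
We have $|c|\le\log(2/\eta)$, and by convexity $|c|\le2\log(2/\eta)|\widehat g|$. Both probes therefore have norm at most $12\eta^{\Delta-1}\log(2/\eta)\sqrt{G\sigma}$. By (10), the bound (13) applies to them, and (12) follows. ∎

Let $\Lambda_\pm(s)=i\sum_k\log Z_k^\pm(s)$. The Chernoff bound gives
$$
\mathsf P_e^{\sf SML}\le p_+^{1-s}p_-^{s}\big(e^{\Lambda_+(s)}+e^{\Lambda_-(s)}\big). \tag{15}
$$
The arithmetic–geometric mean inequality gives $\zeta_k(s)\le1+|\mu_k|$. By Lemma 1 and (10), every agent then has $Z_k^\pm(1/2)^i\le e^{L/K}$.

Call an agent *decisive* if $Z_k^\pm(1/2)^i\le e^{-4L}$. If one exists, (15) with $s=1/2$ gives $\mathsf P_e^{\sf SML}\le e^{-3L}\le\delta$ for all priors. In proving (6) and (7), we may therefore assume that no agent is decisive. In particular, all groups stop regularly.

## Appendix B: Proof of Theorem 1

We show that the reports and the sum $S$ have nearly the same laws under the true and surrogate likelihoods. We then apply the Neyman–Pearson lemma to the surrogates.

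Set $\varepsilon=1/L$, so that $\sigma=1/i$. Let
$$
\mathcal G=\{1/2\},\qquad\kappa=\frac{\delta}{4KM},\qquad\rho=\frac{\kappa^2\sigma}{8}.
$$
The surrogates of the current round are
$$
\widetilde P_k=\frac{1+\widehat g_k}{1+\mu_k}R_k,\qquad\widetilde Q_k=\frac{1-\widehat g_k}{1-\mu_k}R_k .
$$
They can be sampled by rejection, without knowing $\mu_k$.

*a) Probes:* Let $S_j$ be the contribution of group $j$ to $S$. Consider the events $\{T_j=t\}$ and $\{S_j\le x\}$, for all $t$ and $x$. The group draws $r$ blocks from $P$ and $r$ blocks from $\widetilde P$.

The empirical distribution function of $r$ samples has uniform error at most $z$, except with probability $2e^{-2rz^2}$ [20]. Apply this with $z=\kappa/16$ to $S_j$ and to $T_j$, whose values we number. We may then assume that the frequencies of all these events are within $\kappa/8$ of their probabilities.

If the two frequencies of some event differ by more than $3\kappa/4$, the group selects one such event. Its probabilities under $P^i$ and $\widetilde P^i$ lie on opposite sides of the midpoint of the frequencies, at distance at least $\kappa/4$. Consider the rule that compares the frequency of this event in $r$ new blocks with that midpoint. By Hoeffding's inequality, both of its errors are at most $e^{-r\kappa^2/8}=e^{-\rho ri}$.

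The group applies Proposition 1 to this rule, with $(U,V)=(P,\widetilde P)$ and $m=ri$, and adds the outputs $u_k$ to the probes. It does the same for $(Q,\widetilde Q)$.

*b) No event is selected in the last round:* Suppose that one is selected for $(P,\widetilde P)$, and that (5) holds. Since $\widetilde P_k\ge\eta R_k/2$, we have $\|u_k\|^2\le\sigma/\eta$. By (11) and (13),
$$
\mathbb E_{P_k}u_k-\mathbb E_{\widetilde P_k}u_k=\langle u_k,g_k^*-\widehat g_k\rangle+\mu_k\mathbb E_{\widetilde P_k}u_k\le7\sqrt{G\eta}\,\sigma .
$$
Choose $\eta$ so that (10) holds, $7K\sqrt{G\eta}<\kappa^2/6400$, and $3K\eta\le\delta/4$. This is possible with $1/\eta$ polynomial in $KM/\delta$. Summing over the group then contradicts (5). The same argument applies to $(Q,\widetilde Q)$. Hence the true and surrogate probabilities of all the above events differ by at most $\kappa$, under both classes.

*c) Comparison:* The groups are independent. Replacing them one at a time by their surrogates changes the distribution function of $S$ by at most $K\kappa$. It changes the law of $T$ by at most $KM\kappa$ in total variation.

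Under the surrogates, the log-likelihood ratio of a block is $S-b$, where
$$
b=i\sum_k\log\frac{1+\mu_k}{1-\mu_k},\qquad|b|\le3K\eta\le\frac\delta4 .
$$
At every point, the error density of the rule $S>\tau$ is therefore at most $e^{|b|}$ times that of the surrogate Bayes rule. The latter rule is at least as good as any function of $T$. Returning to the true laws,
$$
\mathsf P_e^{\sf SML}\le e^{|b|}\big(\mathsf P_e^{\sf ref}+KM\kappa\big)+K\kappa\le\mathsf P_e^{\sf ref}+\delta .
$$

*d) Sample count:* Cap the number of rounds as in Lemma 1, and use $B_0i$ samples per empirical mean. All our rejection samplers, here and in Appendix C, accept with probability at least $\eta^2/4$. To obtain $n'\ge ri$ samples we allow $\lceil8n'/\eta^2\rceil$ proposals. This fails with probability at most $e^{-ri/4}\le e^{-r\varepsilon L/4}$. If a cap is exceeded, the group outputs zero scores.

The other possible failures are those of (9), of the frequency estimates, and of a call to Proposition 1 whose hypothesis holds. Samples are fresh, so each bound holds conditionally on the past. There are at most $C'$ failure events, each of probability at most $C'\exp(-\min(r,B_0)L/C')$. Here $C'$ is polynomial in $KM/\delta$ and does not depend on $r$, $B_0$ or $i$.

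Taking $r$ and $B_0$ polynomial in $C'$ makes the total failure probability at most $e^{-L}=\delta$. The procedure then uses at most $Bi$ samples per class and agent, with $B$ polynomial in $KM/\delta$. The scores are always bounded by $\log(2/\eta)$, which we may take to be at most $B$. ∎

## Appendix C: Proof of Theorem 2

The argument has three parts. We first choose a nearly optimal parameter $s$ in (15). We then show that a reference system with a better exponent would reliably distinguish two tilted laws. Finally, we show that this is impossible at a regular stop.

Let $s_0=1/(2\lceil16/\varepsilon\rceil)$. Let $\Delta=s_0/n_0$, where the integer $n_0\ge2$ depends only on $\varepsilon$ and $K$ and is fixed in part b). The grid $\mathcal G$ consists of the multiples of $\Delta$ in $(0,1)$. Set
$$
\gamma=\frac{\Delta\varepsilon L}{5},\qquad\rho=\frac{\gamma}{8Ki}=\frac{\Delta\sigma}{40K}.
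$$
If $\gamma<9K$, then $1/\delta$ is bounded in terms of $\varepsilon$ and $K$, and (7) follows from Theorem 1. We therefore assume $\gamma\ge9K$.

Below, $o(1)$ denotes a quantity that vanishes as $\eta\to0$, at a rate depending only on $\varepsilon$ and $K$. We write $o(L)$ and $o(\sigma)$ for $o(1)L$ and $o(1)\sigma$.

*a) Probes:* For $s\in\mathcal G$, define the tilted laws
$$
U_k=\frac{e^{-sc_k}}{Z_k^+(s)}P_k,\qquad V_k=\frac{e^{(1-s)c_k}}{Z_k^-(s)}Q_k ,
$$
which can be sampled by rejection. Let $r$ be odd. For each set $\mathcal T$ of values of $T_j$, consider the rule that chooses $+1$ when $T_j\in\mathcal T$ in a majority of $r$ blocks.

For every $s$ and $\mathcal T$, group $j$ applies Proposition 1 to this rule with $m=ri$. It adds $e^{-sc_k}u_k$ and $e^{(1-s)c_k}u_k$ to the probes.

Once $\eta$ is fixed, the count in Appendix B, part d), applies with $C'$ depending only on $\varepsilon$, $K$ and $M$. This is because $\sigma i$ and $\rho i$ are fixed multiples of $L$. So $Bi$ samples make the total failure probability at most $\delta$. We assume from now on that no failure occurs.

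*b) Choice of $s$:* If $\zeta_k(1/2)\le e^{-5/\varepsilon}$, then for small $\eta$ the bound (12) gives $Z_k^\pm(1/2)\le e^{-4/\varepsilon}$. Since $L\le i/\varepsilon$, agent $k$ would be decisive. Hence, for all $s\in[0,1]$,
$$
\zeta_k(s)\ge\mathbb E_{R_k}(1-|\widehat g_k|)\ge\tfrac12\mathbb E_{R_k}(1-\widehat g_k^2)\ge\tfrac12\zeta_k(1/2)^2\ge\tfrac12e^{-10/\varepsilon}. \tag{16}
$$
Define the convex functions
$$
\Lambda(s)=i\sum_k\log\zeta_k(s),\qquad J(s)=\Lambda(s)+\log\big(p_+^{1-s}p_-^s\big).
$$
By (10) and (11), $J\le L$ on $[0,1]$. By (12), (15) and (16), for $s\in\mathcal G$,
$$
\Lambda_\pm(s)=\Lambda(s)+o(L),\qquad\mathsf P_e^{\sf SML}\le2e^{J(s)+o(L)}. \tag{17}
$$

For $s\in[s_0/2,1-s_0/2]$ we have $w_{k,s}\le2e^{-s_0|c_k|/2}$. Since $|\widehat g_k|=\tanh(|c_k|/2)$, the product $w_{k,s}c_k^2$ is at most $\widehat g_k^2$ times a constant depending only on $s_0$. By (11) and (16), on this interval,
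$$
J''(s)\le i\sum_k\frac{\mathbb E_{R_k}[w_{k,s}c_k^2]}{\zeta_k(s)}\le C_1L .
$$
The constant $C_1$ depends only on $\varepsilon$ and $K$, and not on $\Delta$ or $\eta$. Fix $n_0$ so that $C_1\Delta\le\varepsilon/4$.

Now fix a prior, and let $s$ minimize $J$ over $\mathcal G\cap[s_0,1-s_0]$. If $J(s)\le-3L$, then (17) gives $\mathsf P_e^{\sf SML}\le\delta$. Assume therefore that $J(s)>-3L$. With $D_\pm=(J(s\pm\Delta)-J(s))/\Delta$, we claim that
$$
sD_+\le\varepsilon L/4,\qquad(1-s)D_-\le\varepsilon L/4 . \tag{18}
$$
The bound on $J''$ gives $D_++D_-\le\varepsilon L/4$. If $s>s_0$, then $D_-\ge0$, and the first inequality follows. If $s=s_0$, convexity gives $D_+\le(J(1)-J(s))/(1-s)\le8L$, and we use $s_0\le\varepsilon/32$. The second inequality is symmetric.

*c) A better rule would separate the tilted laws:* Suppose that some function $d$ of $T$ has
$$
\mathsf P_e(d)\le e^{J(s)-\varepsilon L/2}. \tag{19}
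$$
Let $\alpha=P^i(d=-1)$. Hölder's inequality and (17) give
$$
\begin{aligned}
\log U^i(d=-1)&\le\frac{\Delta}{s+\Delta}\log\alpha+\frac{s}{s+\Delta}\Lambda_+(s+\Delta)-\Lambda_+(s)\\
&=\frac{\Delta}{s+\Delta}\Big[\log(p_+\alpha)-J(s)+sD_+\Big]+o(L).
\end{aligned}
$$
By (18) and (19), the bracket is at most $-\varepsilon L/4$. For small $\eta$ we obtain $U^i(d=-1)\le e^{-\gamma}$. The symmetric calculation, using $s-\Delta$, gives $V^i(d=+1)\le e^{-\gamma}$.

Consider the Bhattacharyya coefficient $\sum_t\sqrt{U^i(T=t)V^i(T=t)}$. Applying the Cauchy–Schwarz inequality on each decision region of $d$ bounds it by $2e^{-\gamma/2}$. It also factors over the groups. Hence the coefficient of some $T_j$ is at most $q\triangleq2e^{-\gamma/(2K)}$.

Let $\mathcal T$ be the set of values of this $T_j$ that are at least as likely under $U^i$ as under $V^i$. The test $T_j\in\mathcal T$ has both errors at most $q$. Because $\gamma\ge9K$, its majority over $r$ blocks has both errors at most
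$$
(2\sqrt q)^r\le e^{-r\gamma/(8K)}=e^{-\rho ri}.
$$
The corresponding call to Proposition 1 in the last round of group $j$ therefore returned functions satisfying (5).

*d) Contradiction:* Since $Z_k^\pm(s)\le2$,
$$
\frac{d(U_k+V_k)}{dR_k}\ge\min\{e^{-sc_k},e^{(1-s)c_k}\}.
$$
The square of the larger of these two exponentials, divided by the smaller, is at most $(2/\eta)^{2-\Delta}$. By (5), both probes built from $u_k$ have squared norm at most $(2/\eta)^{2-\Delta}\rho$. Thus (13) applies, and gives
$$
Z_k^+(s)\,\mathbb E_{U_k}u_k-\mathbb E_{R_k}[w_{k,s}u_k]=\langle e^{-sc_k}u_k,\,g_k^*-\widehat g_k\rangle=o(\sigma),
$$
$$
Z_k^-(s)\,\mathbb E_{V_k}u_k-\mathbb E_{R_k}[w_{k,s}u_k]=-\langle e^{(1-s)c_k}u_k,\,g_k^*-\widehat g_k\rangle=o(\sigma).
$$
Subtract the two lines, and use (12), (16) and $|u_k|\le1$. The result is
$$
\mathbb E_{U_k}u_k-\mathbb E_{V_k}u_k=o(\sigma).
$$
Since $\rho/\sigma$ does not depend on $\eta$, this contradicts (5) for small $\eta$.

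Hence no rule satisfies (19), and $\mathsf P_e^{\sf ref}>e^{J(s)-\varepsilon L/2}$. By (17),
$$
\mathsf P_e^{\sf SML}\le2e^{\varepsilon L/2+o(L)}\,\mathsf P_e^{\sf ref}\le e^{\varepsilon L}\,\mathsf P_e^{\sf ref},
$$
where the last step uses $\varepsilon L\ge45$. The prior played no role in training, so (7) holds for all priors.

*e) Real-time decisions:* Put $a=B\omega$. By (3), the real-time error is at most
$$
p_+P^i(S\le\tau+a)+p_-Q^i(S>\tau-a).
$$
Apply (7) with the prior proportional to $(p_+,p_-e^a)$. This bounds the first term by $e^a(\delta^{-\varepsilon}\mathsf P_e^{\sf ref}+\delta)$. The second term is symmetric. ∎

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 1:* Condition on the first $N$ samples and on any randomness of the centralized classifier. Apply Theorem 2 with one group, taking $T_1$ to be the decision of that classifier. The mean of $\mathsf P_e^{\sf ref}$ is at most $\delta$. Averaging (7) and adding the failure probability gives $\delta^{1-\varepsilon}+2\delta\le3\delta^{1-\varepsilon}$. The real-time bound follows in the same way. For the last claim, let $\varepsilon\to0$ so slowly that $B=o(\min\{i,N/i\})$. ∎

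*Proof of Corollary 2:* Average over the priors on the models. Let $\phi_k$ be the log-likelihood ratio, between the two classes, of all the data of agent $k$, labeled and unlabeled. The agents are independent given the class, so the Bayes rule compares $\sum_k\phi_k$ with $\tau$.

If $|\phi_k|\le L$, let $T_k$ report $\phi_k$ rounded to the nearest multiple of $\varepsilon L/K$. Otherwise let it report an overflow and its sign. This takes at most $2K/\varepsilon+5$ values.

Consider the fusion rule that follows the first overflow if there is one, and otherwise compares the sum of the reports with $\tau$. By Markov's inequality, each agent overflows in the wrong direction with probability at most $e^{-L}$. When there is no overflow, rounding multiplies the error density by at most $e^{\varepsilon L}$. The rule thus has error at most $\delta^{-\varepsilon}\mathsf P_e^{\sf Bayes}+K\delta$.

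Apply Theorem 2 with one agent per group, conditionally on the models and the original training sets, and then average. ∎

*Proof of Corollary 3:* By Markov's inequality, the conditional error of the centralized classifier is at most $\delta^{3\varepsilon}$, except with probability $\delta^{1-3\varepsilon}$. On this event and that of Theorem 2, we have $\mathsf P_e^{\sf SML}\le3\delta^{2\varepsilon}$ for all priors. Taking $\tau=40B$ gives $P^i(S\le40B)<1/3$ when $\delta$ is small.

Suppose that $S$ had nonpositive mean under $P^i$. Its summands are independent and bounded by $B$. If its standard deviation is at most $20B$, Chebyshev's inequality gives $P^i(S\le40B)\ge3/4$. Otherwise, the Berry–Esseen theorem gives $P^i(S\le0)\ge1/2-1/10$. Both conclusions are impossible, so the mean is positive. The argument under $Q^i$ is symmetric. ∎

## Appendix E: Proof of Proposition 1

We smooth the rule into a function with a small gradient. We then average this gradient along a random path from a sample of $V$ to a sample of $U$.

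*a) Smoothing:* Let $X$ and $Y$ be independent vectors with $16m$ entries per agent, drawn from the laws $U_k$ and $V_k$ respectively. Let $n$ be their common length. We allow vectors with erased entries, and write $x_I$ for $x$ with all entries outside $I$ erased. Let $I$ and $I'$ be independent uniform subsets of $\{1,\dots,n\}$.

Define $\phi(x)$ as $\rho m/2$ times the decision of $d$ on the first $m$ unerased entries of each agent. Set $\phi(x)=0$ if some agent has fewer than $m$. A Binomial$(16m,1/4)$ variable is below $m$ with probability at most $e^{-m}$. Hence
$$
\mathbb Ee^{-\phi(X_{I\cap I'})}\le(K+2)e^{-\rho m/2},\qquad\mathbb Ee^{\phi(Y_{I\cap I'})}\le(K+2)e^{-\rho m/2}. \tag{20}
$$

Let $\Phi_\pm(x)=\pm\log\mathbb E_Ie^{\pm\phi(x_I)}$. Jensen's inequality gives $\Phi_-\le\Phi_+$. Suppose $x'$ arises from $x$ by erasing $l$ further entries. The set $I$ omits all of them with probability $2^{-l}$, so
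$$
\Phi_+(x)\ge\Phi_+(x')-l\log2,\qquad\Phi_-(x)\le\Phi_-(x')+l\log2 . \tag{21}
$$
Maximizing over all such $x'$, including $x$ itself, define
$$
\psi(x)=\max_{x'}\big[\Phi_-(x')-l\log2\big].
$$
The first inequality in (21) gives $\Phi_-\le\psi\le\Phi_+$, and so $|\psi|\le\rho m/2$.

Erasing one entry raises $\psi$ by at most $\log2$, by its definition. It also lowers $\psi$ by at most $\log2$. To see this, erase the same entry in a maximizer $x'$ and use the second inequality in (21).

Finally, set $\Psi(x)=\log\mathbb E_Ie^{\psi(x_I)}$. We have $e^{\Psi(Y)}\le\mathbb E_Ie^{\Phi_+(Y_I)}$, and Jensen's inequality gives $e^{-\Psi(X)}\le\mathbb E_Ie^{-\Phi_-(X_I)}$. By (20), independence and Markov's inequality,
$$
\Psi(X)-\Psi(Y)\ge\rho m/2, \tag{22}
$$
except with probability $(K+2)^2e^{-\rho m/2}$.

*b) Gradient bound:* For a vector $x$ without erasures, let $\partial_l\Psi(x)$ be $\Psi(x)$ minus its value after erasing entry $l$. Let $\mathbb Q$ be the law on subsets proportional to $e^{\psi(x_I)}$, and let $z_l=2\mathbb Q(l\in I)-1$. Then
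$$
\partial_l\Psi(x)=-\log(1-z_l).
$$
One entry changes $\psi$ by at most $\log2$, so $|z_l|\le1/3$. Therefore $|\partial_l\Psi(x)|\le\frac32|z_l|\le\frac12$.

The relative entropy of $\mathbb Q$ with respect to the uniform law equals $\mathbb E_{\mathbb Q}\psi(x_I)-\Psi(x)$, which is at most $\rho m$. By subadditivity of entropy and Pinsker's inequality, it is at least $\frac12\sum_lz_l^2$. Consequently,
$$
\sum_l\big(\partial_l\Psi(x)\big)^2\le5\rho m . \tag{23}
$$

*c) Random path:* Let $l_1,\dots,l_n$ be a uniformly random ordering of the entries. Let $H^t$ agree with $X$ on $l_1,\dots,l_t$ and with $Y$ elsewhere. Let $f_t(h)$ be $\partial_{l_t}\Psi$ evaluated at $H^t$ with entry $l_t$ replaced by $h$. Then $|f_t|\le1/2$, and
$$
\sum_{t=1}^n\big[f_t(X_{l_t})-f_t(Y_{l_t})\big]=\Psi(X)-\Psi(Y). \tag{24}
$$

Condition on $X$ and $Y$. For $t\le n/2$, given $l_1,\dots,l_{t-1}$, the index $l_t$ is uniform over at least $n/2$ entries. Also $f_t(Y_{l_t})=\partial_{l_t}\Psi(H^{t-1})$. By (23), the conditional mean of $f_t(Y_{l_t})^2$ is at most $10\rho m/n$. Using $e^x\le1+1.2x$ on $[0,1/4]$ and Markov's inequality,
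$$
\sum_{t\le n/2}f_t(Y_{l_t})^2\le7\rho m, \tag{25}
$$
except with probability $e^{-\rho m}$. Revealing the ordering backwards gives the same bound for $\sum_{t>n/2}f_t(X_{l_t})^2$.

*d) From samples to means:* Define
$$
(a_t,b_t)=\begin{cases}(f_t,\ f_t+f_t^2/50),&t\le n/2,\\(f_t-f_t^2/50,\ f_t),&t>n/2.\end{cases}
$$
By (22), (24), (25) and its backward version,
$$
\sum_t\big[a_t(X_{l_t})-b_t(Y_{l_t})\big]\ge0.22\,\rho m .
$$

Given the ordering and $Y$, the function $f_t$ depends only on $X_{l_1},\dots,X_{l_{t-1}}$. Given the ordering and $X$, it depends only on $Y_{l_{t+1}},\dots,Y_{l_n}$. We can therefore apply (8) forwards to the $a_t$ and backwards to the $b_t$. Take $\theta=1/400$ and $z=\rho m/40000$.

Write $\mathbb E_U$ and $\mathbb E_V$ for means under the laws of the agent that owns entry $l_t$, and let $W=\sum_t(\mathbb E_Uf_t^2+\mathbb E_Vf_t^2)$. Since $a_t^2\le2f_t^2$ and $b_t^2\le2f_t^2$,
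$$
\sum_t(\mathbb E_Ua_t-\mathbb E_Vb_t)\ge\frac{\rho m}{5}-\frac W{200},
$$
except with probability $2e^{-z}$. The midpoint $v_t=(a_t+b_t)/2$ equals both $a_t+f_t^2/100$ and $b_t-f_t^2/100$. Hence
$$
\sum_t(\mathbb E_Uv_t-\mathbb E_Vv_t)\ge\frac{\rho m}{5}+\frac W{200}.
$$

Let $\bar u_k$ be the average of the $16m$ functions $v_t$ that belong to agent $k$, so that $|\bar u_k|\le1$. Put $w=\sum_k(\mathbb E_{U_k}\bar u_k^2+\mathbb E_{V_k}\bar u_k^2)$. Jensen's inequality gives $w\le2W/(16m)$, and so
$$
\sum_k\big(\mathbb E_{U_k}\bar u_k-\mathbb E_{V_k}\bar u_k\big)\ge\frac{\rho+w}{400}. \tag{26}
$$

*e) Normalization:* Estimate $w$ by $\widehat w$, using the remaining $m$ samples from each law. Apply (9) to each term, with $\theta=1/(4K)$ and with $\rho$ in place of $\sigma$. This gives $|\widehat w-w|\le(w+\rho)/2$, except with probability $4Ke^{-\rho m/(16K^2)}$. Return
$$
u_k=\frac{\rho}{\widehat w+\rho}\,\bar u_k .
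$$
The total second moment is at most $4\rho^2w/(w+\rho)^2\le\rho$. By (26), the difference of means is at least $\rho/800$. Adding the failure probabilities completes the proof. ∎
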